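# How Much Dependence Can Be Reliably Discovered? The Exact Limit and an Optimal Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependency discovery maximizes a score over exponentially many attribute sets, so the score should almost never exceed the true dependence. We show that the reliable fraction of information lacks this property: it can be arbitrarily close to 1 while the true fraction is arbitrarily close to 0. We then determine, for each individual distribution, the largest mutual information that any score with this property can report. A single polynomial-time score attains this limit for all distributions, up to a vanishing error and with a vanishing fraction of extra rows. From $n$ rows, it certifies functional dependencies on almost $n^{3/2}$ equiprobable values, and the exponent is sharp. Finally, we give one linear-time bounding function for all reliable scores that obey the known specialization inequality, and we determine what that inequality costs.

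## I. Introduction

Suppose we observe $n$ independent rows of a set $\mathcal I$ of $d$ categorical attributes and a target $Y$. **Dependency discovery** asks for a subset $\mathcal X\subseteq\mathcal I$ on which $Y$ depends strongly. Strength is measured by the mutual information $I(\mathcal X;Y)$, or by the fraction of information $F=I/H(Y)$. These quantities are unknown, so one maximizes a score computed from the contingency table of $\mathcal X$ and $Y$.

The plug-in estimate $\hat F$ equals 1 whenever the rows are distinct on $\mathcal X$. The usual remedy is to correct for chance [4], [5]. Mandros, Boley and Vreeken [1]–[3] do so with the **reliable fraction of information**

$$\hat F_0(X;Y)=\hat F(X;Y)-\mathbb E_\sigma\hat F(X;Y_\sigma),$$

where $\sigma$ permutes the target values at random (see [6] for a comparison of such measures). In [2] they prove that maximizing this score is NP-hard. They also obtain effective pruning from the fact that $Q=\hat F_0$ satisfies

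$$Q(Z)\le Q(X^+)\quad\text{for every specialization } Z \text{ of } X. \tag{1}$$

Here $X^+=(X,Y)$, and $Z$ specializes $X$ if it partitions the rows at least as finely. They close by calling for a general framework for maximizing reliable measures.

Such a framework must say what reliability is. Correction for chance centers a score under independence, but it gives no guarantee for dependent variables. We call a score *$\delta$-reliable* if, under every distribution, it exceeds the true information with probability at most $\delta$. With $\delta\le\alpha2^{-d}$, whatever a search returns is then at least as strong as reported, with probability $1-\alpha$. The constant 0 is reliable, so the real question is how large a reliable score can be.

Earlier work does not answer this. The confidence intervals of [7] need a known domain that is small compared with $n$. The $O(\log n)$ ceiling on distribution-free lower bounds [8] is vacuous for a target with a fixed number of classes. Minimax entropy estimators [9]–[11] handle domains of size $o(n\log n)$, and this is optimal for two-sided estimation in the worst case. Profile maximum likelihood competes with the worst-case accuracy of other estimators [12], and data amplification competes with the plug-in estimator on a larger sample [13]. None of these identifies the best valid lower bound for a given distribution.

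Our contributions are as follows.

1. We show that $\hat F_0$ is not reliable, and that it can err by almost its whole range (Sec. II).
2. We define the *certifiable information* $I_\delta(p)$ of a distribution $p$ by a convex program. No $\delta$-reliable score reports more than $I_\delta(p)+o(1)$, even one designed for $p$ (Sec. III).
3. We give one polynomial-time $\delta$-reliable score that reports $I_\delta(p)-o(1)$ for every $p$, using $(1+o(1))n$ rows (Sec. IV). Together with 2), this is the main result.
4. We evaluate the limit for $K\gg n$ equiprobable values. It falls in steps at $K\approx n^{1+1/j}$ and vanishes beyond $K\approx n^{3/2}$ (Sec. V).
5. We identify the best reliable score that inequality (1) permits, and give a pruning rule that loses nothing (Sec. VI).

Several ideas come from elsewhere. Minimizing a functional over a confidence set goes back to Donoho [14]. The optimality of relative-entropy confidence sets on fixed alphabets is due to Hoeffding [15] (see also [16]). Fitting a population to the frequencies of frequencies appears in [17], [9]. Poissonized moment matching is standard in lower bounds [18], [11], as is separating frequent from rare values with a second sample [10], [11]. Batu and Canonne [19] compare pair and triple collisions to verify uniformity on an unknown domain, which is the source of the exponent $3/2$.

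## II. Reliable Scores

All logarithms are natural, and the target has a constant number $C\ge2$ of classes. We treat an attribute set as one variable $X$ with a finite domain, about which nothing is known. For a joint distribution $p$ of $(X,Y)$ we write $I(p)$ for the mutual information. We do not normalize, since $H(Y)$ is the same for all attribute sets.

The **count vector** of a value $x$ lists its numbers of rows in the $C$ classes. The **table** of a sample is the multiset of nonzero count vectors.

**Definition 1.** A **score** $Q$ is a possibly randomized function of the table. It is **$\delta$-reliable** on $n$ rows if $\Pr[Q>I(p)]\le\delta$ for every distribution $p$.

Throughout, we put $\ell=\ln n$ and $L=\ln(1/\delta)$, and assume

$$\ell^{5C}\le L\le n/\ell^4 . \tag{2}$$

We take $n$ sufficiently large in terms of $C$. Unless a sequence of distributions is specified, asymptotic notation is uniform in $p$ and $\delta$.

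### A. Correction for Chance

Let $H_2$ denote the binary entropy function.

**Proposition 1.** For every $\varepsilon\in(0,1)$ there are distributions $p_n$ with a binary target such that $F\le\varepsilon$ for all $n$, while $\hat F_0\to1-\varepsilon$ in probability.

*Proof.* With probability $1-\varepsilon$, let $(X,Y)=(0,0)$. Otherwise let $X$ be uniform on $n^3$ further values and, independently, let $Y=1$ with probability $\eta$. Then $F=1-\varepsilon H_2(\eta)/H_2(\varepsilon\eta)$, which tends to 0 with $\eta$. Fix $\eta>0$ so that $F\le\varepsilon$.

With probability tending to 1, no value other than 0 is repeated. In that case $\hat H(Y\mid X)=0$, and so $\hat F_0=\mathbb E_\sigma\hat H(Y_\sigma\mid X)/\hat H(Y)$. After permutation the singletons still contribute no entropy, while the frequency of class 1 among the rows with $X=0$ tends to $\varepsilon\eta$. The numerator therefore tends to $(1-\varepsilon)H_2(\varepsilon\eta)$ and the denominator to $H_2(\varepsilon\eta)$. ∎

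The pattern is a natural one. Let two optional columns be empty together in 90% of the rows. In the other rows, let one hold an identifier and the other an unrelated uniform value among 1000. The same calculation gives $F\approx0.32$ and $\hat F_0\to0.9$.

The score can also be far too small. If $R$ rows share their value with another row, then $\hat F_0\hat H(Y)\le(R/n)\ln C$. This tends to 0 for $K\gg n$ equiprobable values, however strong the dependence.

### B. Profiles and Populations

In the **Poisson model** the number of rows is Poisson with mean $n$, which makes all counts independent. Conditioning on exactly $n$ rows recovers the original model. We write $\mathrm{poi}(s;b)=e^{-b}b^s/s!$ and use $\mathrm{poi}(s;s)\ge1/(e\sqrt s)$ for $s\ge1$. In particular, probabilities in the original model are at most $e\sqrt n$ times those in the Poisson model.

A value $x$ has **rate** $r_x=np(x)$ and class distribution $q_x=p(\cdot\mid x)$. It is **light** if $r_x\le B$ and **heavy** otherwise, where $B=\ell^3$. Writing $|c|$ for the sum of the entries of a count vector, put

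$$\mathcal N=\{c:1\le|c|\le8B\},\qquad J=|\mathcal N|=O(\ell^{3C}),\qquad S=2J\ell .$$

By (2) we have $S\ell=o(L)$. The **profile** $\Phi^U$ of a set $U$ of values records, for each $c\in\mathcal N$, how many values in $U$ have count vector $c$.

A **population** is a finite measure $\nu$ on pairs $(r,q)$, where $r\in[0,B]$ and $q$ is a class distribution. Its total mass is $|\nu|$. With $q^c=\prod_yq_y^{c_y}$ and $c!=\prod_yc_y!$, define

$$k_c(r,q)=\frac{e^{-r}r^{|c|-1}q^c}{c!},\qquad m_c(\nu)=\int k_c\,d\nu,\qquad h(\nu)=\int H(q)\,d\nu .$$

For a set $U$ of values, let $\nu_U$ put mass $r_x$ at $(r_x,q_x)$ for each $x\in U$. Then $m(\nu_U)=(m_c(\nu_U))_{c\in\mathcal N}$ is the expected profile in the Poisson model, and $h(\nu_U)/n$ is the contribution of $U$ to $H(Y\mid X)$. We write $\nu_p$ and $\nu_{\rm heavy}$ for the measures of all light and all heavy values.

The number $|c|k_c(r,q)$ is $\mathrm{poi}(|c|-1;r)$ times the multinomial probability of $c$ under $q$. Hence, using a Chernoff bound for the second relation,

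$$\sum_{c\ne0}c_yk_c(r,q)=q_y,\qquad \sum_{|c|>8B}|c|\,k_c(r,q)\le e^{-B}\quad(r\le B). \tag{3}$$

For nonnegative vectors indexed by $\mathcal N$, let

$$D(a\|b)=\sum_c\big(a_c\ln(a_c/b_c)-a_c+b_c\big).$$

This divergence is jointly convex and homogeneous, and therefore subadditive. It also satisfies $D(a\|b)\ge\|\sqrt a-\sqrt b\|_2^2$. The **misfit** of a population to a vector $a$ is

$$M(a,\nu)=D(a\,\|\,m(\nu)+\mathbf 1),$$

which is convex in $\nu$.

**Lemma 2.** Let $a,a'\in[0,n]^{\mathcal N}$, and let $\nu,\nu'$ be populations. The following hold.

a) $M(a,\nu)\le D(a\|m(\nu))+J$ and $M(a+m(\nu'),\nu+\nu')\le M(a,\nu)$.

b) $\big|\sqrt{M(a,\nu)}-\sqrt{M(a',\nu)}\big|\le\sqrt{2+\ell}\;\|\sqrt a-\sqrt{a'}\|_2$.

c) $M(a,\nu)\le\ell\|a-m(\nu)\|_1+J$. Moreover, if $a'\ge a$ then $M(a',\nu)\le M(a,\nu)+\ell\|a'-a\|_1$.

d) If $|\nu'|\le n$ and $M(m(\nu'),\nu)\le2L$, then $\int q_y\,d\nu=\int q_y\,d\nu'+o(n)$ for every class $y$.

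*Proof.* Put $b=m(\nu)+\mathbf 1$. Statement a) is subadditivity, since $D(0\|\mathbf 1)=J$.

For b), regard the square root of one summand of $D(a\|b)$ as a function of $\sqrt{a_c}$. With $z=\ln(a_c/b_c)\le\ell$, its squared derivative is $z^2/(z-1+e^{-z})$. This is at most 2 for $z<0$. For $z>0$ it is at most $2+z$, because $e^{-z}\ge(2-z)/(2+z)$. The function is thus $\sqrt{2+\ell}$-Lipschitz, and the triangle inequality gives the claim.

For c), a summand vanishes at $a_c=b_c$ and has derivative at most $\ell$ in $a_c$. If $a_c<b_c$, it is at most $b_c-a_c$. Both claims follow.

For d), take $a=m(\nu')$. By Cauchy–Schwarz, (3) and $LB\le n/\ell$,

$$\sum_{c\in\mathcal N}|c|\,|a_c-b_c|\le\sqrt{2L}\,\Big(2\sum_{c\in\mathcal N}|c|^2(a_c+b_c)\Big)^{1/2}\le\sqrt{32LB\,(n+|\nu|+8BJ)}=o(n+|\nu|).$$

By (3), the two integrals then differ by $o(n+|\nu|)$. Summing over $y$ gives $|\nu|\le n+o(n)$, which completes the proof. ∎

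**Lemma 3.** For every fixed set $U$ of values and a sample of $n$ rows,

$$\Pr\big[D(\Phi^U\|m(\nu_U))>z\big]\le e^{S-z}.$$

*Proof.* Write $m=m(\nu_U)$ and omit the coordinates with $m_c=0$, where $\Phi^U$ vanishes as well. In the Poisson model, for any $w_c\ge0$,

$$\mathbb E\prod_cw_c^{\Phi^U_c}=\prod_{x\in U}\Big(1+\sum_cr_xk_c(r_x,q_x)(w_c-1)\Big)\le\exp\sum_cm_c(w_c-1).$$

Taking $w_c=\phi_c/m_c$ gives $\Pr[\Phi^U=\phi]\le e^{-D(\phi\|m)}$. A sample of $n$ rows has at most $(n+1)^J$ possible profiles, and $e\sqrt n\,(n+1)^J\le e^S$. ∎

## III. The Limit of Reliability

A reliable score has to allow for every distribution that could have produced the data with probability above $\delta$. We make this precise by letting the light values of $p$ be replaced by any population with a similar expected profile.

**Definition 2.** A population $\nu$ is **plausible** for $p$ if $M(m(\nu_p),\nu)\le L$. The **certifiable information** of $p$ on $n$ rows is

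$$I_\delta(p)=H(Y)-\frac1n\max\{h(\nu+\nu_{\rm heavy}):\nu\text{ is plausible for }p\}.$$

Plausible populations have mass at most $n+o(n)$ by Lemma 2d, so the maximum exists by weak compactness. Since $\nu_p$ is plausible, $I_\delta(p)\le I(p)$. Lemma 2d and the concavity of entropy give $I_\delta(p)\ge-o(1)$.

The next theorem assumes nothing about the form or the running time of the score. Its proof first fixes one profile on which the score is large. It then builds a random distribution of low information that reproduces this profile too often.

**Theorem 4.** Let $\varepsilon>0$, and let $n$ be sufficiently large in terms of $\varepsilon$ and $C$. For every $\delta$-reliable score $Q$ on $n$ rows and every distribution $p$,

$$\Pr[Q>I_\delta(p)+\varepsilon]\le1/n .$$

*Proof.* We may assume $\varepsilon<1$. Put $v=I_\delta(p)+\varepsilon$, and suppose that $\Pr[Q>v]>1/n$.

*Fixing a profile.* Call the light part of a table regular if all its count vectors lie in $\mathcal N$ and its profile $\phi$ satisfies $D(\phi\|m(\nu_p))\le2S$. By (3) and Lemma 3, regularity fails with probability at most $en^{3/2}e^{-B}+e^{-S}\le1/(2n)$.

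Let $\mathcal A$ be the event that there are exactly $n$ rows and $Q>v$. In the Poisson model, $\mathcal A$ occurs together with regularity with probability at least $1/(2en^{3/2})\ge n^{-2}$. In that model the light and heavy parts are independent. Hence there is a regular profile $\phi$, with entries at most $n$, such that

$$\Pr[\,\mathcal A\text{ holds for }\phi\text{ joined with a random heavy part}\,]\ge n^{-2}. \tag{4}$$

*Choosing a population.* Let $\nu^*$ attain the maximum in Definition 2. Put $\eta=\varepsilon/(2\ln C)$ and $\nu=(1-\eta)\nu^*+\eta\nu_p$. Convexity gives $M(m(\nu_p),\nu)\le(1-\eta)L+J$. By Lemma 2b and $S\ell=o(L)$,

$$M(\phi,\nu)\le(1-\eta+o(1))L. \tag{5}$$

Since $h(\nu^*)\le(n+o(n))\ln C$, we also have

$$H(Y)-h(\nu+\nu_{\rm heavy})/n\le I_\delta(p)+\varepsilon/2+o(1). \tag{6}$$

We turn $\nu$ into a measure $\tilde\nu$ by two small changes. First, raise every rate below $n^{-2}$ to $n^{-2}$. This changes the $m_c$ by at most $2|\nu|n^{-2}\le1$ in total. Second, for each $c\in\mathcal N$, add an atom at $(|c|,c/|c|)$ whose mass makes it contribute exactly 2 to $m_c$. These atoms may have rates up to $8B$. The mass of such an atom, divided by its rate, is

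$$2\Big/\prod_y\mathrm{poi}(c_y;c_y)\le2(e\sqrt{8B})^C.$$

So the new atoms have total mass $o(n)$, and they contribute $O(\ell^{9C/2})=o(L)$ to $\sum_{c\ne0}m_c$. With (3) we obtain

$$m_c(\tilde\nu)\ge m_c(\nu)+1\ \ (c\in\mathcal N),\qquad\sum_{c\ne0}m_c(\tilde\nu)\le\sum_{c\in\mathcal N}m_c(\nu)+o(L). \tag{7}$$

*The random distribution.* Keep the heavy values of $p$. Replace the light ones by the points $(r,q)$ of a Poisson process with the finite intensity measure $d\tilde\nu/r$. Give every value independent Poisson counts with means $rq_y$.

By the marking theorem for Poisson processes, the numbers of new values with the various count vectors $c\ne0$ are independent Poisson variables with means $m_c(\tilde\nu)$. By (7), the new values therefore produce exactly the partial table $\phi$ with probability at least

$$e^{-o(L)}\prod_{c\in\mathcal N}\mathrm{poi}(\phi_c;m_c(\nu)+1)\ \ge\ e^{-o(L)}\,(e\sqrt n)^{-J}\,e^{-M(\phi,\nu)} .$$

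Together with (4) and (5), this shows that in the new experiment

$$\Pr[\mathcal A]\ge e^{-(1-\eta+o(1))L}>2\delta. \tag{8}$$

*Applying reliability.* Condition on the realized values and on there being $n$ rows. The rows are then an independent sample from the distribution $\tilde p$ obtained by normalizing the means $rq_y$. Hence

$$\Pr[\mathcal A]\le\delta+\Pr[I(\tilde p)>v].$$

Consider the $C+1$ sums $\sum rq_y$ and $\sum rH(q)$ over the new values. Their expectations are $\int q_y\,d\nu+o(n)$ and $h(\nu)+o(n)$. Their summands are $O(B)$ and their variances are $O(Bn)$. By Bernstein's inequality for Poisson sums, all of them lie within $n\ell^{-1/3}$ of their expectations, except with probability $\exp(-\Omega(n\ell^{-11/3}))$. By (2), this probability is at most $\delta$.

Outside this exception, Lemma 2d shows that the total rate is $n+o(n)$ and that the class probabilities of $\tilde p$ are within $o(1)$ of those of $p$. So $I(\tilde p)$ equals the left side of (6) up to $o(1)$, and is less than $v$. Thus $\Pr[\mathcal A]\le2\delta$, contradicting (8). ∎

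## IV. An Optimal Score

To attain the limit, we solve the program of Definition 2 with an observed profile in place of the expected one. We do not know which values are light, so a small pilot sample removes the frequent ones.

> **Algorithm 1.** The score $\hat I_\delta$, computed from $n+\lceil n/\ell\rceil$ rows.
>
> 1. Split the rows at random into a pilot sample of size $\lceil n/\ell\rceil$ and a main sample of size $n$. Let $U$ be the set of values absent from the pilot sample.
> 2. From the main sample compute $\hat H(Y)$, the profile $\Phi^U$, and $\hat H_{\rm seen}=\sum_{x\notin U}\hat p(x)\hat H(Y\mid X=x)$.
> 3. Find a population $\hat\nu$ that maximizes $h(\nu)$ subject to $M(\Phi^U,\nu)\le L+2S$. If there is none, return 0.
> 4. Return $\max\{0,\ \hat H(Y)-\hat H_{\rm seen}-h(\hat\nu)/n-\ell^{-1/3}\}$.

Step 3 is a convex program. The appendix shows that it can be solved to the required accuracy in polynomial time.

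We use two known facts. First, the empirical distribution of $n$ draws from $N$ outcomes is within total variation distance $t$ of the truth, except with probability $2^Ne^{-2nt^2}$. This is Hoeffding's inequality with a union bound. Second, if two distributions of $(X,Y)$ are within total variation distance $t\le1/2$, their conditional entropies $H(Y\mid X)$ differ by at most $t\ln C+H_2(t)$, whatever the domain of $X$ [21].

**Theorem 5.** The following hold for every distribution $p$.

a) $\Pr[\hat I_\delta>I(p)]\le\delta$.

b) With probability $1-o(1)$, we have $\hat I_\delta\ge I_\delta(p)-o(1)$.

*Proof.* Let $U_0$ and $U_1$ be the light and the heavy values in $U$. Put $T=|U_1|$ and $H_{\rm seen}=\sum_{x\notin U}p(x)H(q_x)$. We show that each of three events fails with probability at most $\delta/3$.

(i) *The estimates $\hat H(Y)$ and $\hat H_{\rm seen}$ have error $O(\ell^{-1/2}\ln\ell)$.* Condition on the pilot sample and merge $U$ into one value. This leaves $O(n/\ell)$ outcomes for $(X,Y)$. By the first fact, their empirical distribution has error $O(\ell^{-1/2})$ with the required probability. Now apply the second fact twice. For $H(Y)$, make $X$ constant. For $H_{\rm seen}$, make $Y$ constant on the merged value.

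(ii) *We have $p(U_1)\le1/\ell$.* The pilot sample misses a fixed set of probability $w$ with probability at most $e^{-wn/\ell}$. There are at most $n/B$ heavy values. So the event fails with probability at most $2^{n/B}e^{-n/\ell^2}\le\delta/3$.

(iii) *The population $\nu_{U_0}$ is feasible in Step 3.* The bound used in (ii) gives $\Pr[T\ge t]\le(ne^{-\ell^2})^t$, and hence $\mathbb Ee^{\ell T}\le2$. By Lemma 2a and 2c,

$$M(\Phi^U,\nu_{U_0})\le D(\Phi^{U_0}\|m(\nu_{U_0}))+J+\ell T .$$

Apply Lemma 3 conditionally on the pilot sample. The event fails with probability at most

$$\mathbb E\,e^{S-(L+2S-J-\ell T)}\le2e^{J-S}\delta\le\delta/3 .$$

When all three events hold,

$$I(p)\ge H(Y)-H_{\rm seen}-\frac{h(\nu_{U_0})}n-\frac{\ln C}\ell\ \ge\ \hat H(Y)-\hat H_{\rm seen}-\frac{h(\hat\nu)}n-o(\ell^{-1/3}).$$

Since also $I(p)\ge0$, this proves a).

For b), with probability $1-o(1)$ we have in addition $T=0$ and $D(\Phi^U\|m(\nu_U))\le2S$. Lemma 2b then gives $M(m(\nu_U),\hat\nu)\le(1+o(1))L$.

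Put $\nu'=\hat\nu+(\nu_p-\nu_U)$, which adds back the light values seen in the pilot sample. By Lemma 2a, $M(m(\nu_p),\nu')\le(1+o(1))L$. By convexity, $(1-\eta)\nu'+\eta\nu_p$ is therefore plausible for some $\eta=o(1)$. Since $|\nu'|=O(n)$ by Lemma 2d, this mixing changes $h$ by only $o(n)$. Consequently

$$H_{\rm seen}+\frac{h(\hat\nu)}n=\frac{h(\nu'+\nu_{\rm heavy})}n\le H(Y)-I_\delta(p)+o(1).$$

Together with (i), this proves b). ∎

Combining the two theorems gives the main result.

**Theorem 6.** The following hold.

a) For every distribution $p$ and every $\delta$-reliable score $Q$ on $n$ rows, $\hat I_\delta\ge Q-o(1)$ with probability $1-o(1)$.

b) Let $\delta\le\alpha2^{-d}$, let $\hat{\mathcal X}$ maximize $\hat I_\delta$ over all subsets of $\mathcal I$, and let $p_{\mathcal X}$ be the distribution of $(\mathcal X,Y)$. With probability at least $1-\alpha-o(1)$,

$$I(\hat{\mathcal X};Y)\ \ge\ \hat I_\delta(\hat{\mathcal X})\ \ge\ \max_{\mathcal X\subseteq\mathcal I}I_\delta(p_{\mathcal X})-o(1).$$

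*Proof.* For a), combine Theorem 5b with Theorem 4, letting $\varepsilon$ tend to 0 slowly. For b), apply Theorem 5a to all $2^d$ sets, and Theorem 5b to one set that attains the maximum on the right. ∎

Both scores in a) have the same level $\delta$, and $Q$ may be chosen with knowledge of $p$.

## V. Evaluating the Limit

We now compute $I_\delta$ when there are many more values than rows. The first lemma says that nothing can be certified if repetitions are too rare. Put

$$\rho=\sum_xr_x\min\{r_x,1\}.$$

**Lemma 7.** If $\rho=o(\sqrt{nL/\ell})$, then $I_\delta(p)=o(1)$.

*Proof.* Let $r_0=\sqrt{L/(n\ell)}$, so that $r_0=o(1)$ and $\rho=o(nr_0)$. Choose $\theta=o(1)$ with $\theta\ge r_0$ and $\rho=o(\theta nr_0)$. The values of rate above $r_0$ have total mass at most $\rho/r_0=o(n)$, and we leave them unchanged.

For every other atom $(r,q)$ of $\nu_p$, move a fraction $\theta$ of its mass to $(r/\theta,q)$ and the rest to $(0,q)$. This preserves the mean rate of the atom. For $r\le1$, the vector $(k_c(r,q))_c$ is affine in $r$ up to an error $O(r^2)$ in the 1-norm. So $m$ changes in that norm by

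$$O\Big(\sum_{r_x\le r_0}r_x^3/\theta\Big)=O(\rho r_0/\theta)=o(L/\ell).$$

Next, merge all atoms of rate 0 into one atom at their mean class distribution. This leaves $m$ unchanged, because $k_c(0,q)$ is linear in $q$.

The resulting population is plausible by Lemma 2c. Its merged atom has mass $n-o(n)$ and a class distribution within $o(1)$ of the marginal of $Y$. It thus contributes $nH(Y)-o(n)$ to $h$. ∎

Fix a probability measure $\mu$ on class distributions, with finite support and rational weights. Let $p_K$ have $K$ equiprobable values, of which a fraction $\mu(q)$ have class distribution $q$. The information $I(\mu)=H(Y)-\int H\,d\mu$ does not depend on $K$. Define

$$I^{(j)}(\mu)=H(Y)-\max\Big\{\int H\,d\mu':\int q^c\,d\mu'=\int q^c\,d\mu\ \text{ for all }|c|\le j\Big\},$$

where $\mu'$ ranges over probability measures. This is the least information compatible with the first $j$ moments of $\mu$.

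**Theorem 8.** Suppose $\lambda=n/K\to0$, and fix $j\ge3$. The following hold.

a) If $n\lambda^{j-1}/L\to\infty$, then $I_\delta(p_K)\ge I^{(j)}(\mu)-o(1)$.

b) If $n\lambda^j\ell/L\to0$, then $I_\delta(p_K)\le I^{(j)}(\mu)$ for large $n$.

c) If $n\lambda^2\ell/L\to0$, then $I_\delta(p_K)\to0$.

*Proof.* All values are light. Statement c) is Lemma 7 with $\rho=n\lambda$.

For b), take a population of mass $n$ with rate $\lambda$ and with class distributions following the maximizing $\mu'$. Its $m_c$ agree with those of $\nu_p$ for $|c|\le j$. For each of the two populations, the remaining $m_c$ sum to at most $n\lambda^j$. So this population is plausible by Lemma 2c.

For a), let $\nu$ attain the maximum in Definition 2, and write $s=r/\lambda$. The measure $\pi=\nu/n$ has mass $1+o(1)$ by Lemma 2d. Define $\pi'$ by $d\pi'=e^{-r}d\pi$. For $1\le|c|\le j$, plausibility gives

$$\Big|\sqrt{m_c(\nu)+1}-\sqrt{m_c(\nu_p)}\Big|\le\sqrt L=o\big(\sqrt{n\lambda^{|c|-1}}\big).$$

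After rescaling, this says

$$\int s^{|c|-1}q^c\,d\pi'\to\int q^c\,d\mu. \tag{9}$$

Summing (9) with multinomial coefficients gives $\int s^i\,d\pi'\to1$ for $0\le i\le j-1$. The case $i=0$ shows that $\pi-\pi'$ has vanishing mass. The cases $i\le2$, which are available because $j\ge3$, show that $\int(s-1)^2d\pi'\to0$.

Since $|s^i-1|\le(s^i-1)+2i|s-1|$, it follows that $\int|s^i-1|\,d\pi'\to0$ for all $i\le j-1$. We may therefore drop the power of $s$ in (9) and replace $\pi'$ by $\pi$. Every weak limit point of the $q$-marginals of $\pi$ thus has the first $j$ moments of $\mu$. The claim follows from compactness and the continuity of $H$. ∎

For $L=n^{o(1)}$ and $K=n^{a+o(1)}$, the theorem gives the following staircase. In every row, $\hat F_0$ tends to 0.

| Exponent $a$ | Limit of $I_\delta$ |
|---|---|
| $a>3/2$ | $0$ |
| $4/3<a<3/2$ | $I^{(3)}(\mu)$ |
| $5/4<a<4/3$ | $I^{(4)}(\mu)$ |
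| $\frac{j+1}j<a<\frac j{j-1}$, $\ j\ge3$ | $I^{(j)}(\mu)$ |

**Proposition 9.** Let $L=n^{o(1)}$ and $K=n^{a+o(1)}$ with $a>1$. The following hold.

a) If $Y$ is a function of $X$, then $I_\delta\to H(Y)$ for $a<3/2$, and $I_\delta\to0$ for $a>3/2$.

b) Let $Y$ be binary, and let $p(Y=1\mid x)$ take exactly $t\ge2$ values, all in $(0,1)$. Then $I_\delta\to I(\mu)$ for $a<1+\frac1{2t-2}$, and $\limsup I_\delta<I(\mu)$ for $a>1+\frac1{2t-3}$.

*Proof.* For a), the mixed second moments of $\mu$ vanish. Any $\mu'$ with the same moments is supported on pure class distributions, so $I^{(3)}(\mu)=H(Y)$.

For b), let $P$ be the polynomial of degree at most $2t-1$ that matches $H_2$ and its derivative at the atoms of $\mu$. All even derivatives of $H_2$ of order at least two are negative on $(0,1)$. By the Hermite remainder formula, $P\ge H_2$ on $[0,1]$, strictly so at interior points other than the atoms. If $\mu'$ shares $2t-1$ moments with $\mu$, then

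$$\int H_2\,d\mu'\le\int P\,d\mu'=\int P\,d\mu=\int H_2\,d\mu .$$

Hence $I^{(2t-1)}(\mu)=I(\mu)$.

Conversely, the Gaussian quadrature $\mu'$ of $\mu$ with $t-1$ nodes shares $2t-3$ moments with $\mu$. The same argument with the roles exchanged gives $\int H_2\,d\mu<\int H_2\,d\mu'$. Hence $I^{(2t-3)}(\mu)<I(\mu)$.

Both statements now follow from Theorem 8, using part c) for the negative claims in a) and for $t=2$. ∎

The case $t=2$ is a functional dependency with class-dependent label noise. Its information can be certified in full from $K^{2/3+o(1)}$ rows, although almost every row then has a value of its own.

## VI. Bounding Functions

Branch-and-bound search [2], [23] needs an **admissible bounding function**, whose value at an attribute set bounds the score of all its supersets. It suffices to bound the score of all specializations. We use one split into pilot and main rows for all attribute sets, and compute the quantities below on the main rows.

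We first consider inequality (1). Let $u_y$ be the number of rows of class $y$ whose pair $(X,Y)$ occurs only once. In the spirit of Good's estimate of the unseen mass [20], define

$$\bar f_{\rm sgl}(X)=\hat H(Y)-\frac1n\sum_yu_y\ln\frac{|u|}{u_y}.$$

This takes one pass over the contingency table.

**Theorem 10.** Let $Q$ be any deterministic $\delta$-reliable score on $n$ rows that satisfies (1). The following hold.

a) On every sample, $Q(Z)\le\bar f_{\rm sgl}(X)$ for all specializations $Z$ of $X$.

b) The score $\min\{\hat I_\delta,\bar f_{\rm sgl}\}$ is $\delta$-reliable, and $\bar f_{\rm sgl}$ is admissible for it. Under every distribution, it is at least $Q-o(1)$ with probability $1-o(1)$.

*Proof.* Specializing $X$ cannot decrease any $u_y$, and $\sum_yu_y\ln(|u|/u_y)$ is nondecreasing in each $u_y$. Hence $\bar f_{\rm sgl}(Z)\le\bar f_{\rm sgl}(X)$. For a), it therefore suffices to show $Q(Z)\le\bar f_{\rm sgl}(Z)$.

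Let $u$ refer to $Z$, and let $t_y$ count the remaining rows of class $y$. Obtain $W$ from $Z^+$ by merging, within each class, all repeated values into one. Then $Z^+$ specializes $W$, and $W^+$ has the same table as $W$. Two applications of (1) give

$$Q(Z)\le Q(Z^+)\le Q(W).$$

Define a distribution $p'$ as follows. With probability $t_y/n$, a row has class $y$ and a value reserved for that class. With probability $u_y/n$, it has class $y$ and a uniform value from a common pool of $n^3$ further values. Then $I(p')=\bar f_{\rm sgl}(Z)$.

In $n$ draws, these $2C$ cases occur exactly $t_y$ and $u_y$ times with probability at least $(n+1)^{-2C}$, by the method of types [22]. Given this, the pool values are distinct with probability at least $1/2$. So $p'$ produces the table of $W$ with probability greater than $\delta$. Reliability forces $Q(W)\le I(p')$, which proves a).

Statement b) follows from a), the monotonicity of $\bar f_{\rm sgl}$, and Theorems 5a and 6a. ∎

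The theorem also shows what (1) costs. Let $Y$ be a function of $K$ equiprobable values, with fixed class probabilities and $n/K\to\lambda\in[0,\infty)$. Then $u_y/n\to e^{-\lambda}p(y)$ in probability, so

$$\bar f_{\rm sgl}\to(1-e^{-\lambda})H(Y).$$

For $K=n^{1.4}$ and $L=n^{o(1)}$, every score covered by Theorem 10 thus reports at most $o(1)$, whereas $\hat I_\delta$ reports $H(Y)-o(1)$.

A weaker pruning rule avoids this loss. Recall that $R(X)$ counts the rows that share their value with another row, and put $R_0=\sqrt{nL}/\ell$.

**Proposition 11.** Theorems 5 and 6 remain true if $\hat I_\delta(X)$ is replaced by 0 whenever $R(X)<R_0$. For this score, $\hat H(Y)\cdot\mathbf 1[R(X)\ge R_0]$ is an admissible bounding function.

*Proof.* Specialization cannot increase $R$, which gives admissibility. Lowering a score preserves reliability, so it remains to check Theorem 5b.

If $\rho\le8R_0$, then $I_\delta(p)=o(1)$ by Lemma 7, and nothing is lost. Otherwise

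$$\mathbb ER=\sum_xr_x\big(1-(1-p(x))^{n-1}\big)\ge\rho/4>2R_0 .$$

Changing one row changes $R$ by at most 2, so $R$ has variance $O(n)$ by the Efron–Stein inequality. Since $R_0^2/n\to\infty$, we have $R\ge R_0$ with probability $1-o(1)$. ∎

This threshold is tight up to a logarithmic factor. By Theorem 8a, a functional dependency on $K\gg n$ equiprobable values is certified in full once $\mathbb ER\sim n\lambda$ grows faster than $\sqrt{nL}$.

## VII. Conclusion

We determined how much information a contingency table can reliably certify, distribution by distribution, and gave a single polynomial-time score that attains this amount. The reliable fraction of information misses the limit in both directions. The specialization inequality of [2] yields one bounding function for all reliable scores that obey it, but it limits what these scores can report on sparse tables.

The results have clear boundaries. They are asymptotic, with errors that decay only polylogarithmically, and we have not evaluated Algorithm 1 on data. They assume a fixed number of classes and a level in the range (2). Optimality is among scores that see only the table, so side information such as the domain size may allow more. Finally, it is the evaluation of one attribute set that takes polynomial time. We give no such guarantee for the search.

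The main open statistical question is the limit when the domain of the target grows with the sample. It would also be useful to have closed forms for $I_\delta$ under skewed marginals, and a version of the score with small finite-sample error.

## Appendix

We show how to carry out Step 3 of Algorithm 1 in polynomial time. The proof of Theorem 5 needs only an approximate solution. Whenever the program is feasible with optimum $h^*$, it suffices to find a population $\hat\nu$ with

$$h(\hat\nu)\ge h^*-1\qquad\text{and}\qquad M(\Phi^U,\hat\nu)\le L+4S .$$

The loss of $1/n$ in the score is absorbed by the margin $\ell^{-1/3}$, and the misfit is still $(1+o(1))L$. The case of an infeasible program is already counted in the failure probability of event (iii).

Since $\sum_c|c|\Phi^U_c\le n$, the calculation in Lemma 2d shows that all populations satisfying these misfit bounds have mass $O(n)$.

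Round the points $(r,q)$ to a grid of mesh $n^{-2}$, which has $n^{O(C)}$ points. The vector $(k_c(r,q))_c$ is $O(1)$-Lipschitz in the 1-norm, by its description as a Poisson probability times a multinomial probability divided by $|c|$. So rounding changes $m(\nu)$ by $O(1/n)$ in that norm. The derivative of $M$ with respect to each $m_c$ is at most $n$ in absolute value, so the misfit changes by $O(1)$. The objective changes by $O(\ell/n)$.

It therefore suffices to solve the program on the grid with budget $L+3S$. This program has polynomially many bounded variables, a linear objective, and one convex constraint with polynomially bounded gradient. The rounded optimum satisfies that constraint with slack $S-O(1)$. The ellipsoid method [24] then finds the required $\hat\nu$ in time $n^{O(C)}$.
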